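# Randomized Sparsification for Symmetric Submodular Cut Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sampling preserves the minimum cut of a graph, and the usual proof uses the fact that a graph has few small cuts. We show that symmetry and submodularity suffice, even when exponentially many cuts are minimal.

Consider a random symmetric submodular function on n points. Suppose its values are monotone, 1-Lipschitz, self-bounding functions of independent bits, and let c be the least expected value of a cut. If c is at least a large constant times ε⁻² log n · min(1/ε, log n), then with high probability the actual minimum is (1 ± ε)c. For fixed ε the threshold is O(log n), which is optimal. When c is at least a large constant times ε⁻² log² n, one sample also lets us find, in polynomial time and with probability 3/4, a cut of expected value at most (1 + ε)c.

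As an application, let the vertices and edges of a graph fail independently with arbitrary probabilities. With high probability its vertex connectivity is at least 1 − ε times its least expected vertex cut, provided that this quantity is at least a large constant times ε⁻⁴ log n. In particular, under the same condition on pq²k, a k-connected graph remains (1 − ε)pq²k-connected when edges survive with probability p and vertices with probability q.

## 1 Introduction

**1.1 Connectivity Functions.** Karger [Kar94] showed that a graph with minimum cut c can be replaced by a random *skeleton*. If each edge is kept with probability p ≥ Cε⁻²(ln n)/c, then the skeleton has minimum cut (1 ± ε)pc with high probability. Any one cut is concentrated by the Chernoff bound. The difficulty is that the minimum cut of the skeleton is selected, after the sampling, from exponentially many candidates. Karger overcomes this with a fact about graphs: they have at most n^{2α} cuts of value at most αc. We ask how much of the graph structure the conclusion needs.

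Throughout, V is a set of n ≥ 2 points, and a *cut* is a nonempty proper subset of V. We take 0 < ε < 1. The letter C denotes a sufficiently large absolute constant.

DEFINITION 1.1. A *connectivity function* is a function f: 2^V → ℝ with f(∅) = 0 that is symmetric, f(S) = f(V∖S), and submodular, f(S) + f(T) ≥ f(S∩T) + f(S∪T). We write min f for its minimum over cuts.

Such a function is nonnegative. Submodularity applied to S and V∖T gives

$$f(S)+f(T)\ \ge\ f(S\setminus T)+f(T\setminus S). \tag{1}$$

We allow the function to depend on the sample nonlinearly.

DEFINITION 1.2. Let ω be a random subset of a finite set, containing each element i independently with probability p_i. Suppose each outcome ω determines a connectivity function f_ω on V. For a ≥ 1, we call f_ω *a-self-bounding* if, for every ω and every cut S,

$$0\le f_\omega(S)-f_{\omega-i}(S)\le 1\quad (i\in\omega),\qquad \sum_{i\in\omega}\bigl(f_\omega(S)-f_{\omega-i}(S)\bigr)\le a\,f_\omega(S).$$

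The second condition follows from the first whenever a value of k can be certified by ak sampled elements. Here are three examples.

* **Sums.** Let f_ω = Σ_{i∈ω} g_i, where the g_i are arbitrary connectivity functions with values in [0,1]. Then a = 1. This covers graphs, hypergraphs of any rank, and hypergraphs whose edges have their own symmetric submodular splitting costs.
* **Ranks.** Divide the indices of a symmetric matrix into n groups, and sample the indices. Let f_ω(S) be the rank of the submatrix with sampled rows from the groups in S and sampled columns from the other groups. Then a = 2.
* **Matchings.** Divide the vertices of a graph into n groups, and sample both vertices and edges. Let f_ω(S) be the size of a largest surviving matching across S. Then a = 3.

Two examples limit what can be true. First, symmetry is needed. Join s to t by K internally disjoint directed paths of length ⌈2 log₂ K⌉, and give each arc K parallel reverse arcs. At least K arcs leave every cut. If each arc is kept with probability 1/2, then with probability at least 1 − 1/K every path loses a forward arc, and some cut has value zero.

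Second, we cannot preserve all cuts. Take a path on V together with K copies of the hyperedge V, where log n ≪ K ≪ n, and sample at rate 1/2. The union of alternate components of the sampled path is a minimum cut of the skeleton. Its original value is about n/2, while the original minimum is K + 1. Thus a union bound over cuts fails, and so does the algorithm that returns an arbitrary minimum cut of the skeleton.

**1.2 New Results.** We show that the minimum *value* is preserved nonetheless. If f_ω is a-self-bounding and every cut has expected value at least c, then

$$\Pr[\min f_\omega\le(1-\varepsilon)c]\ \le\ n^{13\min(1/\varepsilon,\ \log_2 n)}\;e^{-\varepsilon^2c/(500a)}. \tag{2}$$

This combines Theorems 3.1 and 4.1. The bound does not depend on the number of sampled elements. For fixed ε and a it takes effect at c = O(log n), which is necessary already for graphs. As ε tends to zero, we lose a factor min(1/ε, log n) against Karger's threshold.

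A good cut can also be recovered. Suppose the least expected value c is at least Caε⁻² ln² n. Theorem 4.2 gives a polynomial time algorithm that queries one sample f_ω and, with probability 3/4, returns a cut of expected value at most (1 + ε)c. The same algorithm minimizes a sum of [0,1]-valued connectivity functions under approximate differential privacy. Its additive error is O(log² n) for a constant privacy parameter and an inverse polynomial failure parameter.

Section 5 applies (2) to vertex connectivity when vertices and edges fail independently with arbitrary probabilities. We define a least expected vertex cut κ\*. If κ\* ≥ Cε⁻⁴ ln n, then the surviving graph has connectivity at least (1 − ε)κ\* with high probability. If only edges fail, its connectivity is (1 ± ε)κ\*.

**1.3 Related Work.** Kogan and Krauthgamer [KK15] extend cut counting to hypergraphs, with a loss exponential in the rank. Ghaffari, Karger and Panigrahi [GKP17] develop contraction and sampling for hypergraph connectivity at unbounded rank. Jambulapati, Lee, Liu and Sidford [JLLS23] sparsify arbitrary sums of symmetric submodular functions while preserving every cut. Their sampling probabilities are nonuniform and chosen by the algorithm. In our setting the probabilities are prescribed, and the function need not be a sum.

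For a k-connected graph, Censor-Hillel, Ghaffari, Giakkoupis, Haeupler and Kuhn [CGG+17] show that edge sampling leaves vertex connectivity Ω(pk) and vertex sampling leaves Ω(q²k), once these quantities exceed C log n. Christoph, Hunter and Sudakov [CHS26] prove the second bound by thinning and sprinkling. Section 5 uses the same idea of a random subset that misses a separator. Belgi [Bel26] obtains the sharp bound (1 − o(1))pk for edge sampling when pk ≫ log n, and also treats edge probabilities taken from a linear program. We therefore claim nothing new for uniform edge sampling. Our theorem adds vertex failures and allows arbitrary probabilities.

We use several known ideas:

* A stable choice overfits its data very little. This is a basic principle of adaptive data analysis [DFH+15, BNS+16].
* The partitions of Section 3.1 are the principal partitions of a submodular function [Nar91]. Our treatment of them is analogous to Karger's sampling theorem for packing matroid bases [Kar98].
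* Extreme sets form a laminar family [Nag10].
* Our algorithm is a truncated exponential mechanism [MT07]. Gupta et al. [GLM+10] combined that mechanism with cut counting to find private minimum cuts in graphs.

## 2 Stable Choices of Cuts

In place of a union bound, we will give the cuts weights that depend on the sample. We show here that if adding one element to the sample cannot reduce the weights much, then the weighted cuts are on average not much below their expectations.

LEMMA 2.1. *Let φ(ω) ∈ [0,M] be monotone increasing, with Σ_{i∈ω}(φ(ω) − φ(ω−i)) ≤ B for every ω. Let w and b be nonnegative functions with w(ω) − w(ω+i) ≤ b(ω) for all ω and all i ∉ ω. Then*

$$\mathbb E[w]\,\mathbb E[\varphi]-\mathbb E[w\varphi]\ \le\ (M+B)\,\mathbb E[b].$$

*Proof.* Write x_i for the indicator of i ∈ ω. Obtain ω_t from ω by resampling each element independently with probability t. Given ω, the elements lie in ω_t independently, with probabilities (1−t)x_i + tp_i. Put

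$$G(t)=\mathbb E[\varphi(\omega_t)\mid\omega],\qquad g_i(t)=\mathbb E[\varphi(\omega_t+i)-\varphi(\omega_t-i)\mid\omega].$$

Each g_i is nonnegative and does not depend on x_i. By multilinearity, G′ = Σ_i (p_i − x_i)g_i = U − D, where

$$U=\sum_{i\notin\omega}p_ig_i,\qquad D=\sum_{i\in\omega}(1-p_i)g_i .$$

Since G(0) = φ(ω) and G(1) = E[φ], the left side of the lemma equals ∫₀¹ Σ_i E[w(p_i − x_i)g_i] dt. Averaging the i-th term over x_i alone gives

$$p_i(1-p_i)\bigl(w(\omega-i)-w(\omega+i)\bigr)g_i\ \le\ p_i(1-p_i)\,b(\omega-i)\,g_i .$$

The right side is the average over x_i of b(ω)(1 − x_i)p_i g_i. Hence the left side of the lemma is at most E[b ∫₀¹ U dt].

It remains to bound this integral for each ω. Averaging the hypothesis on φ over ω_t gives Σ_i ((1−t)x_i + tp_i)g_i ≤ B. Therefore tU + (1−t)D ≤ B, that is, U ≤ B + (1−t)G′. Integration by parts yields

$$\int_0^1U\,dt\ \le\ B+\int_0^1G\,dt-G(0)\ \le\ B+M.\qquad∎$$

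We apply the lemma to truncated cut values.

LEMMA 2.2. *Let f_ω be a-self-bounding, let S be a cut, and let M ≥ 1. Then φ = min(f_ω(S), M) satisfies the hypothesis of Lemma 2.1 with M + B ≤ 3aM. If E f_ω(S) ≥ M, then E φ ≥ M − √(aM).*

*Proof.* If f_ω(S) ≥ M + 1, then no single deletion changes φ. Otherwise the changes sum to at most a(M+1) ≤ 2aM. This proves the first claim.

Let μ = E f_ω(S) ≥ M. The Efron–Stein inequality [BLM13] gives

$$\operatorname{Var} f_\omega(S)\le \mathbb E\sum_{i\in\omega}\bigl(f_\omega(S)-f_{\omega-i}(S)\bigr)^2\le a\mu .$$

Also M − φ ≤ (M/μ)|μ − f_ω(S)|. So E[M − φ] ≤ (M/μ)√(aμ) ≤ √(aM). ∎

The following form of the two lemmas drives both proofs of (2).

COROLLARY 2.1. *Let f_ω be a-self-bounding, with E f_ω(S) ≥ c for every cut. Let 0 < γ < 1 satisfy √(ac) ≤ γc. Suppose that nonnegative weights w_ω(S) and b_ω(S) on cuts satisfy, for all ω, all i ∉ ω and all S,*

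$$w_\omega(S)-w_{\omega+i}(S)\le b_\omega(S),\qquad \sum_S w_\omega(S)f_\omega(S)\le(1-2\gamma)c\sum_S w_\omega(S).$$

*Then*

$$\gamma\,\mathbb E\sum_S w_\omega(S)\ \le\ 3a\,\mathbb E\sum_S b_\omega(S).$$

*Proof.* Note that c ≥ a/γ² ≥ 1. Apply Lemma 2.1 to each cut with φ = min(f_ω(S), c), and sum over the cuts. Each φ has mean at least (1−γ)c, and φ ≤ f_ω(S). So the left sides sum to at least γc·EΣw. The right sides sum to at most 3ac·EΣb. ∎

## 3 Randomized Sparsification

Our first proof has two stages. We show that in the sample, no partition into many parts has a small average value. We then show that a function with this property has few cuts *below* the level of interest, although it may have exponentially many at that level. Each stage uses Corollary 2.1 once.

**3.1 Strong Sets.** Call a nonempty set P *λ-strong* for f if every partition of P into nonempty sets P₁, …, P_j satisfies

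$$\sum_{i=1}^j f(P_i)\ \ge\ f(P)+\lambda(j-1).$$

The next fact is standard. We include its proof.

LEMMA 3.1. *The maximal λ-strong sets form a partition 𝒫_λ of V. If it has N_λ parts, then Σ_{P∈𝒫_λ} f(P) ≤ λ(N_λ − 1).*

*Proof.* Among the partitions of V that minimize Σ(f(P) − λ), take one with the fewest parts. Its parts are λ-strong, since otherwise one of them could be refined profitably. Comparison with the partition {V} gives the stated inequality.

Suppose that a λ-strong set P meets j ≥ 2 parts Q₁, …, Q_j. Put U₀ = P and U_i = U_{i−1} ∪ Q_i. Submodularity gives f(U_{i−1}) + f(Q_i) ≥ f(U_i) + f(P∩Q_i). Summing over i,

$$\sum_i f(Q_i)-f\Bigl(\bigcup_i Q_i\Bigr)\ \ge\ \sum_i f(P\cap Q_i)-f(P)\ \ge\ \lambda(j-1).$$

Merging the Q_i therefore gives a minimizer with fewer parts, a contradiction. So every λ-strong set lies in one part. ∎

The partition 𝒫_λ becomes finer as λ grows. A small change in f moves it no further than a small change in λ does.

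LEMMA 3.2. *Let f and f′ be connectivity functions with f ≤ f′ ≤ f + 1. A set that is a part of both 𝒫_{λ−2}(f) and 𝒫_{λ+1}(f) is a part of 𝒫_λ(f′). All but at most 2(N_{λ+1}(f) − N_{λ−2}(f)) parts of 𝒫_λ(f) are such sets.*

*Proof.* For j ≥ 2 we have (λ+1)(j−1) − 1 ≥ λ(j−1). So a set that is (λ+1)-strong for f is λ-strong for f′. Likewise λ(j−1) − j ≥ (λ−2)(j−1), so a set that is λ-strong for f′ is (λ−2)-strong for f. Thus 𝒫_λ(f′) lies between the two given partitions, which proves the first claim.

Any other part of 𝒫_λ(f) lies in a part of 𝒫_{λ−2}(f) that consists of j ≥ 2 parts of 𝒫_{λ+1}(f). Such a part contains at most j ≤ 2(j−1) parts of 𝒫_λ(f). Summing proves the second claim. ∎

Most parts are therefore stable unless N_λ is growing quickly with λ. Corollary 2.1 forbids stable parts of small value. So the expected number of parts must grow quickly, and since it never exceeds n, it must start out close to one.

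LEMMA 3.3. *Let f_ω be a-self-bounding, with E f_ω(S) ≥ c for every cut. Let 0 < γ ≤ 1/5 and √(ac) ≤ γc. Then V is (1−3γ)c-strong for f_ω except with probability at most 2n·e^{−γ²c/(20a)}.*

*Proof.* Let u(λ) = E[N_λ(f_ω) − 1]. This function is nondecreasing and at most n.

Fix λ ≤ (1−2γ)c. Give a cut weight w = 1 if it is a part of 𝒫_λ(f_ω), and w = 0 otherwise. The total weight is at least N_λ − 1. Give a cut b = 1 if it has weight 1 but is not a part of both 𝒫_{λ−2}(f_ω) and 𝒫_{λ+1}(f_ω), and b = 0 otherwise.

Lemmas 3.2 and 3.1 verify the two hypotheses of Corollary 2.1. Hence

$$\gamma\,u(\lambda)\ \le\ 6a\,\bigl(u(\lambda+1)-u(\lambda-2)\bigr),$$

and so u(λ+1) ≥ (1 + γ/(6a))·u(λ−2). Apply this at λ = (1−3γ)c + 3j − 1 for j = 1, …, ⌊γc/3⌋. We obtain

$$u\bigl((1-3\gamma)c\bigr)\ \le\ n\Bigl(1+\frac{\gamma}{6a}\Bigr)^{-\lfloor\gamma c/3\rfloor}\ \le\ 2n\,e^{-\gamma^2c/(20a)}.$$

Finally, V is λ-strong exactly when N_λ = 1, so Markov's inequality completes the proof. ∎

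**3.2 Counting Small Cuts.** When a cut S splits a set P, the total value of a partition containing P increases by

$$I_S(P)=f(P\cap S)+f(P\setminus S)-f(P).$$

A single split can cost 2f(S), as it does when P = V. Symmetry implies that two splits together cost no more than this.

LEMMA 3.4. *If P and Q are disjoint, then I_S(P) + I_S(Q) ≤ 2f(S).*

*Proof.* Let X = (S∖P) ∪ Q and Y = (S∪P)∖Q. Then Y∖X = P and X∖Y = Q. By submodularity and (1),

$$\begin{aligned}
f(S)+f(P)&\ge f(P\setminus S)+f(S\setminus P),\\
f(S\setminus P)+f(Q)&\ge f(Q\cap S)+f(X),\\
f(S)+f(P)&\ge f(P\cap S)+f(S\cup P),\\
f(S\cup P)+f(Q)&\ge f(Q\setminus S)+f(Y),\\
f(X)+f(Y)&\ge f(P)+f(Q).
\end{aligned}$$

Add the five inequalities. ∎

LEMMA 3.5. *Let V be λ-strong for f, where λ > 0, and let γ > 0. Then at most (n+1)^{1+1/γ} cuts have value at most (1−γ)λ.*

*Proof.* Call such cuts *low*. Define the *deficiency* of a partition of V to be Σ(λ − f(P)). Since V is λ-strong, every deficiency is at most λ.

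Suppose a low cut S splits t ≥ 2 parts of a partition. Averaging Lemma 3.4 over pairs of these parts shows that refining the partition by S raises its total value by at most t·f(S). It also adds t parts. So the deficiency rises by at least tγλ ≥ 2γλ.

Now suppose the low cuts shatter 2r points u₁, …, u_r, v₁, …, v_r. Begin with the two-part partition given by a low cut whose trace on these points is {u₁, …, u_r}. Its deficiency is at least 2γλ. For j = 1, …, r−1, refine by a low cut with trace {u_j, v_j}. Before step j, the points u_j, …, u_r share one part and v_j, …, v_r share another. The step splits both parts.

The final deficiency is therefore at least 2rγλ, which forces 2r ≤ 1/γ. So the low cuts have VC-dimension d ≤ 1 + 1/γ. By the Sauer–Shelah lemma [Sau72], they number at most Σ_{i≤d} (n choose i) ≤ (n+1)^d. ∎

**3.3 The Sampling Theorem.** The family of low cuts depends on the sample, so we cannot take a union bound over it. Instead we use weights that vanish at its boundary and grow exponentially inside it.

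THEOREM 3.1. *Let f_ω be a-self-bounding, with E f_ω(S) ≥ c > 0 for every cut. Then*

$$\Pr[\min f_\omega\le(1-\varepsilon)c]\ \le\ n^{13/\varepsilon}\,e^{-\varepsilon^2c/(500a)}.$$

*Proof.* Put γ = ε/5 and η = γ/(6a). We may assume √(ac) ≤ γc, since otherwise the bound exceeds 1.

Let 𝓔 be the event that V is (1−3γ)c-strong. Because f_ω(V) = 0 always, adding an element to ω preserves 𝓔. When 𝓔 holds, set

$$w_\omega(S)=\max\bigl(0,\ e^{\eta((1-4\gamma)c-f_\omega(S))}-1\bigr).$$

When 𝓔 fails, set all weights to zero. Let W be the total weight. Since 1−4γ ≤ (1−γ)(1−3γ), Lemma 3.5 shows that at most K = (n+1)^{1+1/γ} weights are positive.

If a weight w is positive, then adding an element multiplies w + 1 by at least e^{−η} ≥ 1 − η. So we may take b = η(w+1) where w > 0, and b = 0 elsewhere. Corollary 2.1 gives

$$\gamma\,\mathbb EW\le 3a\eta\,(\mathbb EW+K)=\tfrac{\gamma}{2}(\mathbb EW+K),$$

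so EW ≤ K.

If 𝓔 holds and min f_ω ≤ (1−5γ)c, then W + 1 ≥ e^{ηγc}. By Markov's inequality this has probability at most (K+1)e^{−γ²c/(6a)}. Add the bound of Lemma 3.3, and note that 2n + K + 1 ≤ n^{13/ε}. ∎

## 4 Finding a Small Cut

The second example of Section 1.1 shows that an algorithm must choose with care among the small cuts of a skeleton. We now show that a slight preference for small sets is enough. This also gives a bound that is better than Theorem 3.1 when ε is small.

**4.1 Penalizing Large Sets.** For β > 0, define the *penalized value* of a cut by

$$F(S)=f(S)+\beta\log_2|S|.$$

LEMMA 4.1. *For any connectivity function f, at most 2n² cuts satisfy F(S) < min F + β.*

*Proof.* Let S be such a cut. If T ⊂ S is nonempty and |T| ≤ |S|/2, then

$$f(T)\ \ge\ \min F-\beta\log_2|T|\ \ge\ \min F+\beta-\beta\log_2|S|\ >\ f(S).$$

So S does not contain two disjoint nonempty sets that both have value at most f(S).

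Call a cut *extreme* if each of its nonempty proper subsets has strictly larger value. By (1), any two extreme sets are nested or disjoint. Hence there are at most 2n of them. Let L(S) be an inclusion-minimal minimizer of f among the nonempty subsets of S. It is extreme, and f(L(S)) ≤ f(S).

Suppose S and T are incomparable cuts of the kind being counted, with L(S) = L(T). By (1) we may assume f(S∖T) ≤ f(S). Then S∖T and L(S) are disjoint nonempty subsets of S with values at most f(S), a contradiction. So the cuts with a given L form a chain, and a chain has at most n members. ∎

THEOREM 4.1. *Under the hypotheses of Theorem 3.1,*

$$\Pr[\min f_\omega\le(1-\varepsilon)c]\ \le\ n^{8\log_2 n}\,e^{-\varepsilon^2c/(100a)}.$$

*Proof.* Put γ = ε/5, and assume √(ac) ≤ γc as before. Let η = γ/(12a), β = η⁻¹ ln(4n²) and λ = (1−2γ)c. With F the penalized version of f_ω, set

$$Z=e^{\eta(\lambda-\min F)},\qquad \tau=\max\Bigl(1,\frac{Z}{4n^2}\Bigr),\qquad w(S)=\max\bigl(0,\ e^{\eta(\lambda-F(S))}-\tau\bigr).$$

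Let W be the total weight. A cut of positive weight has f_ω(S) < λ and F(S) < min F + β. So there are at most 2n² such cuts.

Adding an element to ω raises each F(S) by at most 1 and does not raise τ. We may therefore take b = η(w + τ) where w > 0, and b = 0 elsewhere.

From Z ≤ W + τ ≤ W + 1 + Z/16 we get Z ≤ 2(W+1). It follows that

$$\sum_S b(S)\ \le\ \eta\,(W+2n^2+Z/2)\ \le\ \eta\,(2W+3n^2).$$

Corollary 2.1 gives EW ≤ (2EW + 3n²)/4. Hence EW ≤ 3n²/2 and EZ ≤ 4n².

If min f_ω ≤ (1−5γ)c, then min F ≤ λ − 3γc + β log₂ n, so Z ≥ e^{3ηγc}(4n²)^{−log₂ n}. By Markov's inequality this has probability at most (4n²)^{1+log₂ n} e^{−γ²c/(4a)}, which is within the stated bound. ∎

Theorems 3.1 and 4.1 together give (2). For an upper bound on the minimum we need to consider only one cut. McDiarmid and Reed [MR06] show that a nonnegative variable Y with the two properties in Definition 1.2 satisfies

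$$\Pr[Y\ge \mathbb EY+t]\ \le\ \exp\Bigl(-\frac{t^2}{2a(\mathbb EY+t)}\Bigr). \tag{3}$$

Applying this to a cut of least expected value gives the following.

COROLLARY 4.1. *Let f_ω be a-self-bounding, and let c = min_S E f_ω(S). If c ≥ Caε⁻² ln n · min(1/ε, ln n), then min f_ω lies between (1−ε)c and (1+ε)c with probability at least 1 − 1/n.*

For example, take any sum of [0,1]-valued connectivity functions with minimum c₀, and keep each term with probability p. The corollary applies with a = 1 and c = pc₀.

**4.2 The Algorithm.** Figure 1 describes the selection rule. It has two parameters, η > 0 and δ > 0.

> 1. Set β = η⁻¹ ln(1 + 1/δ) and F(S) = f(S) + β log₂|S|.
> 2. List the cuts with F(S) < min F + β.
> 3. Find θ such that the numbers π(S) = max(0, e^{η(θ−F(S))} − δ) sum to 1.
> 4. Return the cut S with probability π(S).

Figure 1: Selecting a Cut

Since π ≤ 1, we have θ ≤ min F + η⁻¹ ln(1+δ). It follows that the formula for π vanishes on all unlisted cuts. In particular the output always satisfies

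$$f(S)\ \le\ \min f+\beta(1+\log_2 n). \tag{4}$$

The algorithm uses polynomially many evaluations of f and operations on real numbers. For Step 2, fix points s ∈ S and t ∉ S, and branch on the remaining points. The function F is submodular on the sets consistent with a branch. So submodular minimization [Sch00] finds min F and tells us whether a branch contains a cut to be listed. By Lemma 4.1, only polynomially many branches survive. Step 3 is solved after sorting the list.

LEMMA 4.2. *Let f ≤ f′ ≤ f + 1 be connectivity functions, with output distributions π and π′. If π(S) > 0, then π(S) + δ ≤ e^η(π′(S) + δ). The same holds with π and π′ exchanged.*

*Proof.* The sum in Step 3 increases with θ, and F ≤ F′ ≤ F + 1. Hence θ ≤ θ′ ≤ θ + 1. So θ − F(S) and θ′ − F′(S) differ by at most 1. ∎

THEOREM 4.2. *Let f_ω be a-self-bounding, let μ(S) = E f_ω(S), and suppose c = min μ ≥ Caε⁻² ln² n. Run Figure 1 on f_ω with η = ε/(120a) and δ = 1/(2n²). With probability at least 3/4, the output S satisfies μ(S) ≤ (1+ε)c.*

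*Proof.* Put M = (1+ε)c and m(S) = E min(f_ω(S), M). By Lemma 2.2, every cut has m(S) ≥ c − √(aM). A cut with μ(S) > M has m(S) ≥ c + εc − √(aM).

Apply Lemma 2.1 to each cut, with w = π(S) and φ = min(f_ω(S), M). By Lemma 4.2 we may take b = η(π + δ) where π > 0, and b = 0 elsewhere. These values of b sum to at most 2η. Summing over the cuts, and using (4) and E min f_ω ≤ c, we get

$$\sum_S \mathbb E[\pi(S)]\,m(S)\ \le\ c+\beta(1+\log_2 n)+6aM\eta .$$

Let ρ be the probability that the output has μ(S) > M. Then

$$\rho\,\varepsilon c\ \le\ \sqrt{aM}+\beta(1+\log_2 n)+6aM\eta .$$

The last term is at most εc/10. For large C, each of the other two is at most εc/20. So ρ ≤ 1/5. ∎

Lemma 4.2 is also a privacy guarantee. Recall that an algorithm is (η, δ₀)-differentially private if, on any two neighboring inputs, the probabilities P and P′ of any set of outputs satisfy P ≤ e^η P′ + δ₀.

COROLLARY 4.2. *Consider sums of [0,1]-valued connectivity functions, two sums being neighbors if one is obtained from the other by adding a term. For 0 < η, δ₀ ≤ 1, there is a polynomial time (η, δ₀)-differentially private algorithm that always returns a cut of value at most min f + O(η⁻¹ log n · log(n/δ₀)).*

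*Proof.* Run Figure 1 with δ = δ₀/(4n²). Summing Lemma 4.2 over a set of outputs leaves an additive term of at most 2n²δ(e^η − 1) ≤ δ₀. The error bound is (4). ∎

## 5 Vertex Connectivity

We now consider a random graph on V. Each vertex v is *alive* with probability q_v, and each pair uv is an edge with probability p_{uv}, all independently. Let H be the graph induced on the live vertices, and let κ(H) be its vertex connectivity.

We first need the counterpart of an expected cut value. Take a cut S and points s ∈ S and t ∉ S. Call a set of edges across S *admissible* if no vertex other than s and t is an endpoint of two of them, and all their endpoints other than s and t are alive. Let ν(S,s,t) be the largest size of an admissible set. The *least expected vertex cut* is

$$\kappa^*=\min_{S,s,t}\ \mathbb E\,\nu(S,s,t).$$

THEOREM 5.1. *If κ\* ≥ Cε⁻⁴ ln n, then κ(H) ≥ (1−ε)κ\* with probability at least 1 − 1/n. If in addition every q_v equals 1, then κ(H) ≤ (1+ε)κ\* with probability at least 1 − 1/n.*

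Vertex connectivity is not itself the minimum of a connectivity function on V. We obtain such a function by revealing a small random dominating set and grouping the other vertices around it.

*Proof.* Suppose first that all vertices are alive, and let (S,s,t) attain κ\*. By Menger's theorem there are κ(H) internally disjoint s–t paths. One crossing edge from each gives an admissible set, so κ(H) ≤ ν(S,s,t). The upper bound now follows from (3) with a = 1.

We turn to the lower bound.

*Degrees.* Taking S = {v} shows that the expected number of live neighbors of any v ∈ V is at least κ\* − 1. By the Chernoff bound, except with probability 1/(2n), every v has at least (1 − ε/2)κ\* live neighbors.

Let 𝓑 be the event that this degree condition holds and κ(H) < (1−ε)κ\*. On 𝓑 the graph H is not complete. So its vertices split into sets A, X, B, where A and B are nonempty, no edge joins A to B, and |X| < (1−ε)κ\*. It suffices to show that Pr[𝓑] ≤ 1/(2n).

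*Marks.* Put γ = ε/6 and ρ = 24 ln n/(ε²κ\*). For large C we have ρ ≤ γ. Mark each live vertex with probability ρ and each edge with probability γ, independently. Let T be the set of marked vertices.

Call the marks *good* if every vertex of V has a marked edge to a vertex of T. Then |T| ≥ 2. For good marks, define d: V → T by letting d(v) = v on T, and otherwise letting d(v) be such a neighbor, chosen by a fixed rule from the marks alone.

*The connectivity function.* Fix good marks. Conditioned on them, the unmarked vertices and pairs are still alive or present independently. Let ω be the set of those that are. For S ⊆ T, let f_ω(S) be the largest number of edges of H between d⁻¹(S) and d⁻¹(T∖S) that use no unmarked vertex twice.

This function is symmetric and vanishes on ∅. To see that it is submodular, replace each marked vertex by copies of degree one, one for each incident edge. Then f_ω(S) is the matching number across the vertex set Y corresponding to S. By König's theorem this number is

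$$\min\{\,|Y''|-|Y'|\ :\ Y'\subseteq Y\subseteq Y'',\ \text{all neighbors of } Y' \text{ lie in } Y''\,\}.$$

Feasible pairs for two sets give feasible pairs for their union and their intersection, with the same total cost. Hence f_ω is a connectivity function on T.

Deleting an element of ω lowers f_ω(S) by at most 1. An optimal edge set uses at most 3f_ω(S) elements of ω. So f_ω is 3-self-bounding.

*Its expectation.* Given the marks, each vertex is alive with probability at least (1−γ)q_v, and each pair is an edge with probability at least (1−γ)p_{uv}. So the conditioned graph can be coupled to contain a fresh copy of the original random graph in which every vertex and edge is further retained with probability 1−γ.

For a cut S of T, choose s ∈ S and t ∈ T∖S. Both are alive and marked. Each edge of a largest admissible set for (d⁻¹(S), s, t) in the fresh copy survives, together with its endpoints, with probability at least (1−γ)³. Therefore

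$$\mathbb E f_\omega(S)\ \ge\ (1-\gamma)^3\kappa^*\ \ge\ (1-\varepsilon/2)\kappa^* .$$

Apply Theorem 3.1 with c = (1 − ε/2)κ\* and with ε/2 in place of ε. Averaging over the marks gives

$$\Pr[\text{the marks are good and }\min f_\omega<(1-\varepsilon)\kappa^*]\ \le\ n^{26/\varepsilon}\,e^{-\varepsilon^2\kappa^*/12000}. \tag{5}$$

*A separator gives a small cut.* Now fix an outcome in 𝓑, together with sets A, X, B, and let only the marks be random. No vertex of X is marked with probability at least e^{−2ρκ\*} = n^{−48/ε²}. Condition on this event.

Every vertex has at least εκ\*/2 live neighbors outside X. So it lacks a marked edge to T with probability at most e^{−ργεκ\*/2} = n⁻². The marks are thus good with probability at least 1/2.

When they are good, d maps A into A and B into B. So T∩A is a cut of T, and every edge of H across d⁻¹(T∩A) has an endpoint in X. Since X is unmarked, f_ω(T∩A) ≤ |X| < (1−ε)κ\*.

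The left side of (5) is therefore at least ½·n^{−48/ε²}·Pr[𝓑]. For large C this gives Pr[𝓑] ≤ 1/(2n). ∎

COROLLARY 5.1. *In a k-connected graph, keep each edge with probability p and each vertex with probability q, independently. If pq²k ≥ Cε⁻⁴ ln n, then the surviving graph has vertex connectivity at least (1−ε)pq²k with probability at least 1 − 1/n.*

*Proof.* For any (S,s,t), take one crossing edge from each of k internally disjoint s–t paths in the original graph. Each of these edges survives with its endpoints with probability at least pq². So κ\* ≥ pq²k. ∎

Two large cliques joined by a matching of size k show that the leading coefficient cannot be improved.

## 6 Conclusion

For monotone self-bounding models, symmetry and submodularity are enough for the min-cut value to survive sampling. Neither a bound on the number of minimum cuts nor concentration of all cuts is needed. A good cut of the original function can still be read from the sample, provided it is chosen by a stable rule.

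Two gaps remain. Our threshold exceeds Karger's ε⁻² log n by the factor min(1/ε, log n), and we do not know whether any loss is necessary. Also, for fixed ε we preserve the minimum value once c is a large multiple of log n, but our polynomial time algorithm for recovering a cut needs a large multiple of log² n.
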